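# Krasovskii Passivity of Higher Order: A Sharp Bound for Lipschitz Systems with Quadratically Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasovskii passivity uses the first derivatives of the input and the output as port variables. We ask whether a nonlinear system can also be passive with respect to their $k$th derivatives. Consider a minimal, globally Lipschitz, input-affine system with $n$ states and $m$ independent outputs. We show that if it has this property for some $k>n-m+1$ with a storage function of at most quadratic growth, then it is affine. For all $n\ge m$, we construct a nonlinear system in this class attaining $k=n-m+1$. Without Lipschitz or growth assumptions, we show that $k\ge2$ forces the steady-state characteristic to be affine, provided that every constant input has an exponentially stable equilibrium depending smoothly on it.

## I. Introduction

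A passive linear system remains passive when both port variables are differentiated any number of times. For nonlinear systems, the first differentiation leads to a separate concept, called Krasovskii passivity [1], [2] or $\delta$-passivity [3]. Kawano, Kosaraju, and Scherpen [1] define it by adding an integrator at the input, and they show that it follows from differential passivity. Its supply rate $\dot u^\top\dot y$ ignores constant offsets, which makes it useful when operating points or disturbances are unknown [2].

The construction of [1] can be repeated. With $k$ integrators one obtains the supply rate $(u^{(k)})^\top y^{(k)}$, which ignores all polynomial offsets of degree less than $k$, such as ramps for $k=2$. This raises the question studied in this paper: *how many times can the port variables of a nonlinear system be differentiated without losing passivity?*

Supply rates containing higher derivatives are well established. They appear as quadratic differential forms for linear systems [4] and as dynamic supply rates in nonlinear stability analysis [5]. Supply rates depending on the $k$th output derivative are proposed in [6]. To our knowledge, it has not been asked how much nonlinearity passivity of order $k\ge2$ permits. The closest results concern static power laws in the theory of partial differential equations. For $\phi(v)=|v|^{p-2}v$ with $p\neq2$ and $k\ge2$, the integral of $(-1)^kv^{(2k)}\phi(v)$ can be negative [7]; see also [8].

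Our contributions are as follows.

- For any input-affine system with a smooth family of exponentially stable equilibria indexed by all constant inputs, order $k\ge2$ forces the steady-state characteristic to be affine.
- For minimal, globally Lipschitz systems with quadratically bounded storage, any order above the observability index forces the system itself to be affine. With $m$ independent outputs, this index is at most $n-m+1$.
- The bound $n-m+1$ is attained for all $n\ge m$ by nonlinear differentially passive systems.
- The growth condition holds automatically for Lipschitz sublinear perturbations of controllable linear systems, but it cannot be omitted in general.

Section II proves the obstructions, and Section III constructs systems attaining the bound. Section IV determines all passivity orders of a nonlinear RLC circuit. Section V gives concluding remarks.

*Notation:* We write $|x|$ for the Euclidean norm and $|x|_P^2:=x^\top Px$. The Jacobian of $h$ is $\partial h$, and $L_gh:=\partial h\,g$. The space $C_c^\infty(0,1)$ consists of smooth functions with compact support in $(0,1)$, extended by zero. The letter $c$ denotes positive constants that may change from line to line.

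## II. Analysis of Higher Order Passivity

### A. Preliminaries

Consider the system
$$
\dot x=f(x,u):=g_0(x)+g(x)u,\qquad y=h(x), \tag{1}
$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $g_0$, $g=[g_1\cdots g_m]$, and $h$ are of class $C^\infty$. Adding $k\ge1$ integrators to each input gives an extended system with state $\xi=(x,u,\dots,u^{(k-1)})$ and input $u^{(k)}$. The derivative $y^{(k)}$ is a smooth function of $\xi$.

**Definition 2.1.** The system (1) is *Krasovskii passive of order $k$* if there is a storage function $S:\mathbb R^{n+km}\to[0,\infty)$ such that
$$
S(\xi(T))\le S(\xi(0))+\int_0^T (u^{(k)})^\top y^{(k)}\,dt \tag{2}
$$
along every solution with piecewise continuous $u^{(k)}$. ◁

For $k=1$, this is the integral form of the property in [1] with the Krasovskii output $\dot y$, as used in [2]. We impose no regularity or normalization on $S$, which strengthens our necessary conditions. The storage functions in Sections III and IV are smooth and vanish at equilibria, as required in [1].

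We call (1) *affine* if $g$ is constant and $g_0,h$ are affine maps. We call it *minimal* if it satisfies the strong accessibility and observability rank conditions [9] in the following form.

- The Lie algebra generated by $\operatorname{ad}_{g_0}^jg_i$, $j\ge0$, $1\le i\le m$, spans $\mathbb R^n$ at some point.
- The differentials of the components of $h$ and of their iterated Lie derivatives along $g_0,\dots,g_m$ have rank $n$ on a dense set.

Define
$$
H_j:=L_{g_0}^jh,\qquad N_j(x):=\bigcap_{0\le i<j}\ker\partial H_i(x).
$$
The *observability index* is the least $\nu\ge1$ such that, for all $x$ in a dense set, $N_\nu(x)\subset\ker\partial H_j(x)$ for every $j\ge0$. It obeys the usual bound.

**Proposition 2.2.** We have $\nu\le n$. If $\partial h$ has rank $m$ on a dense set, then $\nu\le n-m+1$.

*Proof.* Every nonempty open set contains a ball on which the dimensions of $N_1,\dots,N_{n+1}$ are constant. Let $\rho$ be the rank of $\partial h$ there. If $\rho=0$, all $H_j$ are constant on the ball. Otherwise, $N_j=N_{j+1}$ for some $j\le n-\rho+1$. By the constant rank theorem, $H_j$ is locally a smooth function of $H_0,\dots,H_{j-1}$. Applying $L_{g_0}$ repeatedly gives the same conclusion for all later $H_i$. ∎

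### B. Passivity Order and Steady-State Characteristic

We begin with a static statement. It extends the obstruction known for power laws [7], [8] to all continuous vector-valued maps.

**Lemma 2.3.** Let $k\ge2$, and let $\phi:\mathbb R^m\to\mathbb R^m$ be continuous. If
$$
(-1)^k\int_0^{2\pi}\phi(v)^\top v^{(2k)}\,dt\ge0 \tag{3}
$$
for all smooth $2\pi$-periodic $v:\mathbb R\to\mathbb R^m$, then $\phi$ is affine.

*Proof.* For $0<\tau<\pi$, consider the following measures and function on the circle:
$$
\mu_1=\delta_\tau-\delta_{-\tau},\qquad \mu_2=\delta_\tau-2\delta_0+\delta_{-\tau},\qquad \Gamma(t)=\frac1{2\pi}\sum_{l\ne0}\frac{e^{\mathrm ilt}}{l^{2k}}.
$$
For $\alpha_0,\alpha_1,\alpha_2\in\mathbb R^m$, the continuous function
$$
v=\alpha_0+\alpha_1\,\Gamma*\mu_1+\alpha_2\,\Gamma*\mu_2
$$
satisfies $(-1)^kv^{(2k)}=\alpha_1\mu_1+\alpha_2\mu_2$ in the sense of distributions. Its mollifications converge uniformly. Applying (3) to them and passing to the limit gives
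$$
\alpha_1^\top\!\int\phi(v)\,d\mu_1+\alpha_2^\top\!\int\phi(v)\,d\mu_2\ge0. \tag{4}
$$

Since $\mu_1$ is odd and $\mu_2,\Gamma$ are even, $\int v\,d\mu_i=\kappa_i\alpha_i$, where
$$
\kappa_1=\frac2\pi\sum_{l\ne0}\frac{\sin^2(l\tau)}{l^{2k}}>0,\qquad 
\kappa_2=\frac8\pi\sum_{l\ne0}\frac{\sin^4(l\tau/2)}{l^{2k}}>0.
$$
We can therefore choose the $\alpha_i$ so that $v(-\tau),v(0),v(\tau)$ are any prescribed points $p_-,p_0,p_+$. Multiplying (4) by $\kappa_2$ yields
$$
\frac{\kappa_2}{\kappa_1}(p_+-p_-)^\top\big(\phi(p_+)-\phi(p_-)\big)
+(p_+-2p_0+p_-)^\top\big(\phi(p_+)-2\phi(p_0)+\phi(p_-)\big)\ge0.
$$

Let $\tau\to0$ with the three points fixed. We have $\kappa_1\ge(4/\pi)\sin^2\tau$. Also, $\kappa_2/\tau^2\to0$ by dominated convergence, because $\sin^4(l\tau/2)\le l^2\tau^2/4$ and $k\ge2$. Hence the second term alone is nonnegative.

Now put $p_0=(p_++p_-)/2-\varepsilon w$, divide by $\varepsilon>0$, and let $\varepsilon\to0$. As $w\in\mathbb R^m$ is arbitrary, we obtain $\phi(p_+)+\phi(p_-)=2\phi((p_++p_-)/2)$. A continuous map with this property is affine. ∎

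Slow inputs transfer the lemma to dynamical systems.

**Theorem 2.4.** Suppose that there is a smooth map $x^*:\mathbb R^m\to\mathbb R^n$ such that $f(x^*(u),u)=0$ and $\partial_xf(x^*(u),u)$ is Hurwitz for every $u$. If (1) is Krasovskii passive of some order $k\ge2$, then $\phi(u):=h(x^*(u))$ is affine.

*Proof.* Fix a smooth $2\pi$-periodic $v$. Apply $u(t)=v(\varepsilon t)$ from $x(0)=x^*(u(0))$, and put $\tilde x=x-x^*(u)$.

We use the standard estimate for slowly varying systems [10]. Let $P(u)\succ0$ solve the Lyapunov equation for $\partial_xf(x^*(u),u)$ with right-hand side $-I$. The map $P$ is smooth and the range of $v$ is compact. Thus, for $|\tilde x|\le1$,
$$
\frac{d}{dt}|\tilde x|_{P(u)}^2\le-|\tilde x|^2+c|\tilde x|^3+c\varepsilon|\tilde x|.
$$
For small $\varepsilon>0$, the solution consequently exists and satisfies $|\tilde x(t)|\le c\varepsilon$ for all $t\ge0$.

Apply (2) with $T=2\pi N/\varepsilon$, $N\in\mathbb N$, and integrate by parts $k$ times. Since $\xi$ is bounded, the boundary terms are bounded independently of $N$. Therefore,
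$$
N\varepsilon^{2k-1}\left((-1)^k\int_0^{2\pi}\phi(v)^\top v^{(2k)}dt+c\varepsilon\right)\ge-c_\varepsilon .
$$
Letting first $N\to\infty$ and then $\varepsilon\to0$ gives (3), and Lemma 2.3 applies. ∎

### C. Passivity Order and State Dimension

Theorem 2.4 leaves room for nonlinearities that are invisible at steady state. We now bound the order that they can support within the following class.

**Assumption 2.5.** The matrix $g(x)=B$ is constant, and $g_0$ and $h$ are globally Lipschitz. ◁

This is equivalent to global Lipschitz continuity of $f$ and $h$. A constant $g$ also arises in [1, Section II-E], where it is forced by differential passivity with a constant positive definite metric and an integrable output.

We consider storage functions satisfying
$$
S(x,u,0,\dots,0)\le c(1+|x|+|u|)^\gamma \tag{5}
$$
for some $\gamma\ge2$, and we call $S$ *quadratically bounded* if $\gamma=2$. Under Assumption 2.5, the Krasovskii storage function $|f(x,u)|_M^2/2$ with constant $M$ is of this type.

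The next lemma extracts what we need from the dissipation inequality.

**Lemma 2.6.** Under Assumption 2.5, let (1) be Krasovskii passive of order $k$ with $S$ satisfying (5). Let $\ell\ge1$ be an integer with $2k+1>\gamma(\ell+1)$. Then:

(a) $\partial H_j(x)B$ is independent of $x$ for $0\le j\le\ell$;

(b) for all fixed $x,x',e\in\mathbb R^n$ and $1\le j\le\ell+1$,
$$
H_j(x+\lambda e)-H_j(x'+\lambda e)=o(\lambda)\quad\text{as }\lambda\to\infty .
$$

*Proof.* *Step 1: short pulses.* Let $(\bar x,\bar y)$ be the response from $x_0$ to the constant input $u_0$, and put $S_0=S(x_0,u_0,0,\dots,0)$. We claim that
$$
\left|\int_0^1\psi^{(2k)}(s)\bar y(\tau s)\,ds\right|\le c_\psi\sqrt{S_0}\,\tau^\sigma \tag{6}
$$
for all $\psi\in C_c^\infty(0,1)$ and $0<\tau\le1$, with $c_\psi$ independent of $x_0,u_0,\tau$. Here $\sigma=k$ in general, and one may take $\sigma=k+1/2$ if $\partial h\,B$ is constant.

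Apply the input $u(t)=u_0+\alpha\psi(t/\tau)w$ from $x_0$, where $\alpha\in\mathbb R$ and $|w|=1$. Integrating (2) by parts on $[0,\tau]$ gives
$$
S_0+(-1)^k\alpha\tau^{1-2k}\int_0^1\psi^{(2k)}(s)\,w^\top y(\tau s)\,ds\ge0. \tag{7}
$$
Let $\Psi(s)=\int_0^s\psi$. Gronwall's inequality gives $|x-\bar x|\le c|\alpha|\tau$ on $[0,\tau]$. Substituting this into the integral equation gives
$$
x(\tau s)=\bar x(\tau s)+\alpha\tau\Psi(s)Bw+O(|\alpha|\tau^2),
$$
uniformly in $x_0,u_0,\alpha$.

Thus, replacing $y$ by $\bar y$ changes the integral in (7) by $O(|\alpha|\tau)$. If $D=\partial h\,B$ is constant, then $h(x+Bv)=h(x)+Dv$ for all $x,v$. In this case the change is only $O(|\alpha|\tau^2)$, because
$$
\int_0^1\psi^{(2k)}\Psi\,ds=(-1)^k\int_0^1\psi^{(k)}\psi^{(k-1)}ds=0 .
$$
Put $J=(-1)^k\int_0^1\psi^{(2k)}(s)w^\top\bar y(\tau s)\,ds$. In both cases we obtain
$$
S_0+\alpha\tau^{1-2k}J+c\alpha^2\tau^{2\sigma+2-4k}\ge0\quad\text{for all }\alpha\in\mathbb R .
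$$
The discriminant is nonpositive, so $J^2\le4cS_0\tau^{2\sigma}$. This proves (6).

*Step 2: interpolation.* Let $Y_j(x,u)$ be the $j$th derivative at $t=0$ of the output from $x$ under the constant input $u$. We claim that, whenever (6) holds and $1\le j<\sigma$,
$$
|Y_j(x,u)-Y_j(x',u)|\le c(1+|x-x'|)\,(1+|x|+|x'|+|u|)^{\gamma j/(2\sigma)}. \tag{8}
$$
We use the dyadic argument familiar from Campanato's characterization of Hölder spaces. Let $d$ be the difference of the two outputs, so that $|d|\le c|x-x'|$ on $[0,1]$. Put $\Lambda=(1+|x|+|x'|+|u|)^{\gamma/2}$.

Since monomials are linearly independent, there is $\chi\in C_c^\infty(0,1)$ with $\int s^i\chi(s)\,ds=j!\,\delta_{ij}$ for $0\le i<2k$. By Taylor's formula,
$$
I(\tau):=\tau^{-j}\int_0^1\chi(s)d(\tau s)\,ds\to d^{(j)}(0)\quad\text{as }\tau\to0 .
$$
All moments of $2^{j+1}\chi(2s)-\chi(s)$ of degree less than $2k$ vanish. This function therefore equals $\psi^{(2k)}$ for some $\psi\in C_c^\infty(0,1)$. Applying (5) and (6) to both outputs gives
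$$
|I(\tau/2)-I(\tau)|\le c\Lambda\tau^{\sigma-j}.
$$
Summing over the scales $\tau,\tau/2,\tau/4,\dots$, we find
$$
|d^{(j)}(0)|\le c|x-x'|\tau^{-j}+c\Lambda\tau^{\sigma-j}.
$$
The choice $\tau=\Lambda^{-1/\sigma}$ proves (8).

*Step 3: large constant inputs.* The hypothesis implies $k\ge2$ and $\gamma<2k$. Apply (8) with $\sigma=k$ to $Y_1=H_1+\partial h\,Bu$. For fixed $x,x'$, the difference is affine in $u$ and grows sublinearly. Hence $\partial h\,B$ is constant.

We may now use $\sigma=k+1/2$. The exponent in (8) is then less than one for every $j\le\ell+1$. If $\partial H_iB$ is constant for all $i<j$, then
$$
Y_{j+1}(x,u)=H_{j+1}(x)+\partial H_j(x)Bu .
$$
The same argument thus proves (a) by induction. Statement (b) follows from (8) with $u=0$. ∎

Constancy of $\partial H_jB$ for *all* $j$ is the classical criterion for an analytic system to respond linearly to its input [11]. Lemma 2.6(a) supplies only finitely many of these identities. The proof of our main theorem obtains the others from part (b), by examining the drift at infinity.

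**Theorem 2.7.** Under Assumption 2.5, let (1) be Krasovskii passive of order $k$ with $S$ satisfying (5). Suppose that
$$
2k+1>\gamma(\nu+1),
$$
which means $k>\nu$ for a quadratically bounded storage function. Then:

(a) if (1) is minimal, it is affine;

(b) if $g_0$ and $h$ are real analytic, there are a subspace $V\supset\operatorname{im}B$ and linear maps $A:V\to V$ and $C:V\to\mathbb R^m$ such that every output satisfies
$$
y(t)=y_{\rm free}(t)+\int_0^tCe^{A(t-s)}Bu(s)\,ds,
$$
where $y_{\rm free}$ is the output from the same initial state with $u=0$.

*Proof.* We use Lemma 2.6 with $\ell=\nu$. Define the subspace
$$
V:=\{e\in\mathbb R^n:\ \partial H_j(x)e\text{ is independent of }x\text{ for }0\le j\le\nu\}.
$$
It contains $\operatorname{im}B$. For $e\in V$ and $j\le\nu$, write $C_je=\partial H_j(x)e$. Then
$$
H_j(x+e)=H_j(x)+C_je,\qquad \partial H_j(x+e)=\partial H_j(x). \tag{9}
$$

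First, we construct $A$. Fix $e\in V$. Since $g_0$ is Lipschitz, there is a sequence $\lambda_l\to\infty$ along which $g_0(\lambda_le)/\lambda_l$ converges to some $e'$. For the same reason, $g_0(x+\lambda_le)/\lambda_l\to e'$ for every $x$. By (9), for $j\le\nu$,
$$
\frac{H_{j+1}(x+\lambda_le)}{\lambda_l}=\partial H_j(x)\frac{g_0(x+\lambda_le)}{\lambda_l}\longrightarrow\partial H_j(x)e'.
$$
Lemma 2.6(b) shows that this limit does not depend on $x$, so $e'\in V$. For $j<\nu$, the limit also equals $C_{j+1}e$ by (9). Choosing $e'$ for each element of a basis of $V$, we obtain a linear map $A:V\to V$ with
$$
C_jA=C_{j+1},\qquad 0\le j<\nu .
$$

Next, for $e\in V$, define $\Delta_e(x):=g_0(x+e)-g_0(x)-Ae$. For $j<\nu$, (9) gives
$$
\partial H_j(x)\Delta_e(x)=H_{j+1}(x+e)-H_{j+1}(x)-C_{j+1}e=0 .
$$
Thus $\Delta_e(x)\in N_\nu(x)$. By the definition of $\nu$ and continuity,
$$
\partial H_j(x)\Delta_e(x)=0\quad\text{for all }x\text{ and all }j\ge0. \tag{10}
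$$
With $C:=C_0$, it follows that
$$
H_j(x+e)=H_j(x)+CA^je\quad\text{for all }x\in\mathbb R^n,\ e\in V,\ j\ge0. \tag{11}
$$
Indeed, (11) holds for $j=0$. If it holds for $j$, then (10) gives
$$
H_{j+1}(x+e)=\partial H_j(x)\big(g_0(x)+Ae+\Delta_e(x)\big)=H_{j+1}(x)+CA^{j+1}e .
$$

We now prove (a). By (11), the Lie derivative of any $H_j$ along a column of $B$ is constant. Every iterated Lie derivative of $h$ is therefore either some $H_j$ or a constant. The observability condition and (10) give $\Delta_e=0$ on a dense set, and hence everywhere.

Consequently, $\partial g_0(x)e=Ae$ for $e\in V$. All $\operatorname{ad}_{g_0}^jg_i$ are then constant vector fields with values in $V$, and strong accessibility yields $V=\mathbb R^n$. Hence $g_0(e)=g_0(0)+Ae$ and $h(e)=h(0)+Ce$ for all $e\in\mathbb R^n$.

Finally, we prove (b). Let $\Phi(t,x)$ be the output from $x$ with $u=0$. It is analytic on $\mathbb R\times\mathbb R^n$, and its $j$th time derivative at $t=0$ is $H_j(x)$. By (11),
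$$
\Phi(t,x+e)=\Phi(t,x)+Ce^{At}e,\qquad e\in V.
$$
Along any solution of (1), we therefore have
$$
\frac{d}{ds}\Phi(t-s,x(s))=\partial_x\Phi(t-s,x(s))Bu(s)=Ce^{A(t-s)}Bu(s).
$$
Integration over $[0,t]$ completes the proof. ∎

Part (a) involves no change of coordinates. It leads to a necessary and sufficient condition.

**Corollary 2.8.** Under Assumption 2.5, let (1) be minimal, let $\partial h$ have rank $m$ on a dense set, and let $k>n-m+1$. Then (1) is Krasovskii passive of order $k$ with a quadratically bounded storage function if and only if it is affine and its linear part $(A,B,C)$ is passive.

*Proof.* Suppose that such a storage function exists. Proposition 2.2 and Theorem 2.7 show that (1) is affine. Since $(A,B)$ is controllable, there is an equilibrium.

Starting at rest from this equilibrium, $(x^{(k)},u^{(k)},y^{(k)})$ is an arbitrary trajectory of the linear part with zero initial state. Its supplied energy is bounded below by a fixed constant and is homogeneous of degree two. It is therefore nonnegative, so the linear part is passive.

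Conversely, a minimal passive linear system has a storage function $|x|_P^2/2$ [12]. Then $S=|x^{(k)}|_P^2/2$ satisfies (2) and is quadratically bounded. ∎

### D. Growth of Storage Functions

For controllable linear systems perturbed by smooth saturations or other sublinear Lipschitz terms, condition (5) is automatic. The proof uses a fixed point argument for controllability of the kind found in [13].

**Proposition 2.9.** Under Assumption 2.5, suppose that $g_0(x)=A_0x+o(|x|)$ as $|x|\to\infty$, with $(A_0,B)$ controllable. Then every storage function of any order $k\ge1$ is quadratically bounded.

*Proof.* The system $\dot x=A_0x+Bu$, $\dot u=v$ is controllable, and $C_c^\infty(0,1)$ is dense in $L^1(0,1)$. Hence there is a linear map $\theta\mapsto v_\theta\in C_c^\infty(0,1)^m$ such that $v_\theta$ steers this system from zero to $\theta\in\mathbb R^{n+m}$ at time one.

Apply $\dot u=v_\theta$ to (1) from zero, and let $Q(\theta)=(x(1),u(1))$. The map $Q$ is continuous, and $|x(t)|\le c(1+|\theta|)$ on $[0,1]$. Variation of constants gives $Q(\theta)=\theta+o(|\theta|)$, so $|Q(\theta)-\theta|\le|\theta|/2+c_0$ for some $c_0$.

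Given $\zeta\in\mathbb R^{n+m}$, the map $\theta\mapsto\zeta+\theta-Q(\theta)$ sends the closed ball of radius $2(|\zeta|+c_0)$ into itself. By Brouwer's theorem, $Q(\theta)=\zeta$ for some $\theta$ in this ball. For the corresponding input, integration by parts in (2) gives
$$
S(\zeta,0,\dots,0)\le S(0)+\int_0^1|u^{(2k)}|\,|y|\,dt\le c(1+|\zeta|)^2 . \qquad ∎
$$

**Example 2.10.** Growth restrictions cannot be omitted from Theorem 2.7. For $p\in\{1,2\}$, consider
$$
\dot x_1=u-x_1-\tanh x_2,\qquad \dot x_2=\omega:=(1+x_1^2)^{p/2},\qquad y=x_1 .
$$
This analytic system is not affine and has no equilibria. It is minimal with $\nu=2$, since $H_0,H_1$ are independent everywhere and $g,[g_0,g]$ are independent for $x_1\neq0$. We show the following.

- For $p=1$, where Assumption 2.5 holds, it is Krasovskii passive of order three.
- For $p=2$, it is Krasovskii passive of every order.

Fix $\xi(0)$. The constants below may depend on it, but not on the input or on $T$. Put $\vartheta=\tanh x_2$ and $E=\|y^{(k)}\|_{L^2(0,T)}$. Then
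$$
\int_0^Tu^{(k)}y^{(k)}dt\ge-\tfrac12y^{(k)}(0)^2+E^2-E\,\|\vartheta^{(k)}\|_{L^2(0,T)} .
$$
It suffices to prove $\|\vartheta^{(k)}\|_{L^2(0,T)}\le c(1+E)^\beta$ with $\beta<1$. The available storage is then finite, and hence it is a storage function [12].

Extend $y$ to $[-1,0]$ by its Taylor polynomial of degree $k-1$. Let $T_l$ be the time at which $x_2-x_2(0)$ reaches the integer $l$, or $T$ if this does not occur in $[0,T]$. Since $\omega\ge\max\{1,|y|^p\}$, the interval $I_l=[T_l-1,T_l]$ contains $[T_{l-1},T_l]$, and $\|y\|_{L^p(I_l)}\le cl$.

On an interval of length one, the Gagliardo–Nirenberg inequality [14] states that, for $0\le i<k$ and $2\le q\le\infty$,
$$
\|y^{(i)}\|_q\le c\|y\|_p^{1-\theta}\|y^{(k)}\|_2^\theta+c\|y\|_p,\qquad \theta=\frac{i+1/p-1/q}{k+1/p-1/2}.
$$
On $I_l$, the right-hand side is at most $cl(1+E)^\theta$. The derivative $\vartheta^{(k)}$ is a sum of terms with coefficients $\tanh^{(j)}(x_2)$, $1\le j\le k$, and these coefficients are $O(e^{-l})$ on $[T_{l-1},T_l]$. This decay absorbs all powers of $l$ in the sum over $l$. It remains to count the powers of $1+E$.

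For $p=2$, the coefficient $\tanh^{(j)}(x_2)$ multiplies monomials with at most $2j$ factors $y^{(i)}$, carrying $k-j$ derivatives in total. Estimating one factor in $L^2$ and the others in $L^\infty$ gives $\beta=1-1/(2k)$.

For $p=1$ and $k=3$, the terms are $\omega^3$, $y\dot y$, $y\ddot y/\omega$, and $\dot y^2/\omega^3$. The $L^2$ norms of the first three have exponent at most $5/7$. For the last, integration by parts against the bounded primitive of $(1+y^2)^{-3}$ gives
$$
\int_{I_l}\dot y^4\omega^{-6}dt\le c\|\dot y\|_\infty^3+c\|\dot y\|_4^2\|\ddot y\|_2\le cl^3(1+E)^{12/7}.
$$
Thus $\beta=6/7$ works. ◁

## III. Design of Nonlinear Systems of Maximal Order

We now show that the bound in Corollary 2.8 is sharp. The idea is to let one chain of states act as a high-pass filter in front of the nonlinearity and as a low-pass filter behind it.

**Theorem 3.1.** For all $n\ge m\ge1$, there is a real analytic minimal system satisfying Assumption 2.5, with a linear output of rank $m$, such that:

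(a) it is Krasovskii passive of every order $1\le k\le n-m+1$, with analytic, quadratically bounded storage functions that vanish at equilibria;

(b) it is differentially passive with a constant positive definite metric;

(c) it is not affine in any state coordinates.

*Proof.* It suffices to treat $m=1$, since one can append $m-1$ decoupled channels $\dot y_i=u_i-y_i$. For $n=1$, take $\dot y=u-y-\frac12\sin y$ with the storage functions $\dot y^2/2$ and $\delta y^2/2$.

Let $r=n-1\ge1$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Let $F$ be the companion matrix of $(s+1)^r$, with ones on the superdiagonal and last row $-a^\top$. Put $b=e_r$. Choose $P\succ0$ with $PF+F^\top P=-2I$, and choose $0<\varepsilon\le1$ with $\varepsilon|Pb||a|\le1/2$. Consider the system with state $(y,z)\in\mathbb R\times\mathbb R^r$ given by
$$
\dot y=u-Ky-z_1,\qquad \dot z=Fz+b(y+\varepsilon\sin w),\qquad w:=y-a^\top z, \tag{12}
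$$
where $K>0$ is chosen below. Thus $\dot z_i=z_{i+1}$ for $i<r$, and $\dot z_r=w+\varepsilon\sin w$. We have
$$
e_1^\top F^i=e_{i+1}^\top\quad(0\le i<r),\qquad e_1^\top F^r=-a^\top. \tag{13}
$$

Fix $1\le k\le r+1$, and define
$$
\eta:=\dot z+\sum_{i=1}^{k-1}F^{-i}b\,y^{(i)},\qquad S:=\tfrac12(y^{(k)})^2+\tfrac12|\eta|_P^2 .
$$
Differentiating (12) gives
$$
\dot\eta=F\eta+F^{1-k}b\,y^{(k)}+\varepsilon b\,\dot w\cos w .
$$
By (13), $\dot w=-a^\top\eta$ if $k\ge2$, whereas $\dot w=\dot y-a^\top\eta$ if $k=1$. In both cases, $|\dot w|\le|a||\eta|+|y^{(k)}|$. Again by (13),
$$
z_1^{(k)}=\begin{cases}e_1^\top F^{k-1}\eta,&k\le r,\\ -(1+\varepsilon\cos w)\,a^\top\eta,&k=r+1,\end{cases}
$$
so $|z_1^{(k)}|\le c|\eta|$. Using $y^{(k+1)}=u^{(k)}-Ky^{(k)}-z_1^{(k)}$, we obtain
$$
\dot S\le u^{(k)}y^{(k)}-K(y^{(k)})^2-\tfrac12|\eta|^2+c_1|\eta||y^{(k)}|,
$$
where $c_1$ is independent of $K$ and can be taken common to all $k\le r+1$. Any $K\ge c_1^2/2$ gives (2).

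For $j\le r$, the derivative $z_1^{(j)}$ is an analytic, globally Lipschitz function of $(y,z)$. Therefore, $y^{(k)}$ and $\eta$ are analytic, globally Lipschitz functions of $\xi$. Both vanish at equilibria, which proves (a).

The variations $(\delta y,\delta z,\delta u)$ satisfy the same linear equations as $(\dot y,\dot z,\dot u)$. The computation for $k=1$ thus proves (b) with the metric $\operatorname{diag}(1,P)$.

The linearization of (12) at the origin is controllable, which gives the strong accessibility rank condition there. Moreover, $H_0=y$ and $H_j=-KH_{j-1}-z_j$ for $1\le j\le r$. These functions form linear coordinates, so the system is minimal with $\nu=n$. Finally,
$$
H_{r+1}=-KH_r-w-\varepsilon\sin w,
$$
so the coordinate-independent function $L_gH_{r+1}$ is not constant. This proves (c). ∎

## IV. Example

Passivity of order two occurs in ordinary nonlinear circuits. Let a current source $u$ feed three parallel branches: a unit capacitor, a conductance $G>0$, and a tuned filter. The filter is the series connection of a unit inductor, a unit capacitor, and a resistor with voltage $R(x_2)$. The model is
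$$
\dot x_1=u-Gx_1-x_2,\qquad \dot x_2=x_1-x_3-R(x_2),\qquad \dot x_3=x_2,\qquad y=x_1 .
$$
Suppose that $R$ is smooth and not affine, that $0\le R'\le4G$, and that $R(s)/s$ has a limit as $|s|\to\infty$. One example is $R=\tanh$ with $G\ge1/4$. We show that *the circuit is Krasovskii passive of orders one and two, and of no higher order.*

For order one, $S=|\dot x|^2/2$ is a storage function. For order two, put $\eta=\dot y-x_2$. Then $\ddot x_2=\eta-R'\dot x_2$ and $\dot\eta=\ddot y-\dot x_2$. The function $S=(\ddot y^2+\eta^2+\dot x_2^2)/2$ satisfies
$$
\dot S=\ddot u\,\ddot y-\Big(G-\frac{R'}4\Big)\ddot y^2-R'\Big(\dot x_2-\frac{\ddot y}2\Big)^2\le\ddot u\,\ddot y .
$$
The series capacitor blocks direct current through the nonlinear resistor. The steady-state characteristic is therefore $y=u/G$, in agreement with Theorem 2.4.

Now suppose that a storage function of some order $k\ge3$ exists. Proposition 2.9 shows that it is quadratically bounded, so Lemma 2.6 applies with $\ell=2$. Since $H_2$ is a linear function plus $R(x_2)$, the vector $e=(1,0,0)^\top$ gives
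$$
H_3(x+\lambda e)=H_3(x)+\lambda\big(R'(x_2)+\text{const}\big).
$$
Lemma 2.6(b) forces $R'$ to be constant, which is a contradiction.

## V. Conclusion

We have studied how often the differentiation behind Krasovskii passivity can be repeated. Among minimal, globally Lipschitz systems with $n$ states, $m$ independent outputs, and quadratically bounded storage, the largest order compatible with nonlinearity is exactly $n-m+1$. For general input-affine systems with a smooth family of exponentially stable equilibria over all constant inputs, a nonlinear steady-state characteristic already rules out order two.

Both obstructions use inputs of arbitrarily large amplitude, so they do not cover input constraints such as bounded duty ratios. It also remains open whether the threshold in Theorem 2.7 is sharp for $\gamma>2$, and whether (5) can be dropped for all globally controllable Lipschitz systems.

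## References

[1] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity based control," arXiv:1907.07420, 2019.

[2] Y. Kawano, M. Cucuzzella, S. Feng, and J. M. A. Scherpen, "Krasovskii and shifted passivity based output consensus," arXiv:2207.01430, 2022.

[3] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, pp. 561–583, 2013.

[4] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, pp. 1703–1749, 1998.

[5] S. Z. Khong, C. Chen, and A. Lanzon, "Feedback stability analysis via dissipativity with dynamic supply rates," *Automatica*, vol. 172, 112000, 2025.

[6] N. Meskin, M. A. Mabrok, and A. Lanzon, "Generalized dissipativity and nonlinear negative imaginary systems," *Proc. UKACC International Conference on Control*, 2024.

[7] M. Langer and V. Maz'ya, "On $L^p$-contractivity of semigroups generated by linear partial differential operators," *J. Funct. Anal.*, vol. 164, pp. 73–109, 1999.

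[8] D. Li and Y. Sire, "Remarks on the Bernstein inequality for higher order operators and related results," arXiv:2109.07952, 2021.

[9] H. Nijmeijer and A. J. van der Schaft, *Nonlinear Dynamical Control Systems*. Springer, 1990.

[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[11] A. Isidori and A. Ruberti, "On the synthesis of linear input-output responses for nonlinear systems," *Systems & Control Letters*, vol. 4, pp. 17–22, 1984.

[12] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–393, 1972.

[13] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, pp. 112–126, 1972.

[14] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, pp. 115–162, 1959.
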